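# Promotion by Vote: When Do Favors Look Like Information?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bramoullé and Huremović separate two reasons why connections help candidates: favors lower the promotion threshold, while information raises the variance of the latent error. Their jury acts as one person. I ask what their method measures when $n$ jurors with i.i.d. personal standards vote and grant unequal favors. For standards with a smooth positive density, favors spread out the jury's threshold under every voting quota if and only if the hazard rate and the reversed hazard rate are both log-concave. This covers normal, logistic and extreme value standards. With logistic standards, unequal favors are observationally equivalent to a common bonus plus an independent signal. The spurious variance can nevertheless be bounded by the measured bonus $B$. It is at most $B^2$ for logistic standards and nonnegative favors, and at most $(2n-1)B^2$ for log-concave standards and one favoring juror. The point estimates reported for junior academics in Spain and Italy exceed both bounds.

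## 1. Introduction

Candidates who know one of their evaluators are promoted more often. The evaluator may be doing them a favor, or may know more about them. Bramoullé and Huremović (2026), henceforth BH, show how to separate these explanations using promotion decisions alone. A favor translates the curve linking observable merit to the probability of promotion. Information flattens this curve, because decisions then depend more on things that the econometrician cannot see.

Their argument treats the jury as a single decision maker who adds one bonus to one grade. But a candidate is connected to a juror, and juries vote. The academic juries studied by BH have seven members in Spain and five in Italy. Among candidates with a strong tie to their jury, 72% in Spain and 95% in Italy have exactly one. A favor from one juror matters only when that juror is pivotal, so it need not translate the curve. Can it flatten the curve, and be recorded as information? If so, by how much?

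I study a jury that promotes a candidate when at least $k$ of its $n$ members approve. Jurors share their information. They differ in their personal standards, which are i.i.d., and in their favors, which are deterministic. The answer comes in three stages.

First, I characterize when favors flatten. For standards with a positive, continuously differentiable density, favors make the jury's threshold more dispersed under every quota if and only if both hazard rates of the standards are log-concave (Theorem 1). Under this condition and for $1<k<n$, any unequal favors produce a strictly positive measured information effect, even when connections convey nothing.

Second, I show that the imitation can be exact. With logistic standards, the favors reduce to a common bonus plus an independent log-concave shock (Theorem 2). The data then satisfy BH's model under its strongest information assumption. In the same class of densities, only the logistic admits such a reduction for all quotas and favors, with a total shift lying between the smallest and the largest favor.

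Third, I bound the error using only quantities that BH already estimate (Theorem 3). If $B$ is the measured bonus, nonnegative favors add at most $B^2$ to the variance when standards are logistic. One favoring juror adds at most $(2n-1)B^2$ when standards are log-concave. Neither constant can be lowered uniformly over quotas.

The analysis belongs to the literature on variance differences in binary decisions (Heckman 1998, Neumark 2012, Lu 2016). BH note that a *random* bonus would inflate their variance estimate. The mechanism here is different. Every connected candidate receives the same favors, the resulting change in the jury's threshold is correlated with the threshold itself, and the variance can move in either direction.

The results also bear on order statistics of heterogeneous samples. The closest result is due to Yu (2016), who extended Kochar and Xu (2011) and proved a conjecture of Xu and Balakrishnan. He showed that each order statistic of independent exponential variables dominates its i.i.d. counterpart in the star order. After taking logarithms, this is the extreme value case of Theorem 1. His proof uses the lack of memory of the exponential distribution. For other families, the comparisons I know concern the sample minimum and maximum (Ding, Yang and Ling 2017; Panja, Kundu and Pradhan 2020). Theorem 1 covers all ranks and finds every smooth location family with full support for which the comparison holds. Di Tillio, Ottaviani and Sørensen (2026) also apply order statistics to juries, but compare i.i.d. samples of different sizes. Identities linking i.i.d. logistic order statistics through exponential shifts are known (see Ahsanullah, Nevzorov and Yanev 2011), and identities of that kind arise as limits of Theorem 2.

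Section 2 presents the model and the characterization. Section 3 treats logistic standards. Section 4 derives the bounds, which Section 5 applies to BH's estimates. Section 6 concludes.

## 2. Benchmark model

A candidate has observable characteristics $\mathbf x$ and is either connected ($c=1$) or unconnected ($c=0$). The jury has $n\ge2$ members. Juror $j$ values the promotion at

$$\varphi(\mathbf x)+\eta+c\,(\varepsilon+b_j)-\xi_j .$$

Here $\varphi$ is BH's grade function, and $\eta$ is what all jurors observe and the econometrician does not. The variable $\varepsilon$ is the revision in expected ability brought by the connection. It has mean zero and is shared with the whole jury. The constant $b_j$ is juror $j$'s favor. The variable $\xi_j$ is the juror's personal *standard* for this candidate, reflecting severity or taste for the candidate's work.

The standards are i.i.d. with distribution function $F$ and density $f$. The variables $\eta,\varepsilon,\xi_1,\dots,\xi_n$ have finite variances, and are independent of each other and of $(\mathbf x,c)$. Each juror approves when the value is nonnegative, which is a weakly dominant strategy. Promotion requires $k$ approvals, where $1\le k\le n$ is the *quota*.

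Let $T_{\mathbf b}$ be the $k$-th smallest of $\xi_1-b_1,\dots,\xi_n-b_n$, and let $G_{\mathbf b}$ be its distribution function. This is the jury's *threshold*. An unconnected candidate is promoted when $\varphi+\eta\ge T_{\mathbf 0}$, and a connected one when $\varphi+\eta+\varepsilon\ge T_{\mathbf b}$. Move a constant between $\varphi$ and $\eta$ so that $\mathbb E\eta=\mathbb ET_{\mathbf 0}$, and set

$$B=\mathbb ET_{\mathbf 0}-\mathbb ET_{\mathbf b},\qquad v=\eta-T_{\mathbf 0},\qquad w=\eta+\varepsilon-T_{\mathbf b}-B .$$

Then $v$ and $w$ have mean zero. If $\Lambda_0$ and $\Lambda_1$ are the distribution functions of $-v$ and $-w$, the two promotion probabilities are

$$\mathbb P_0(\mathbf x)=\Lambda_0(\varphi(\mathbf x)),\qquad \mathbb P_1(\mathbf x)=\Lambda_1(\varphi(\mathbf x)+B).$$

These are BH's equations. When $\Lambda_0$ is known and strictly increasing and $\varphi$ has full support, their argument recovers $\varphi$, $B$ and the law of $w$. I use the zero-mean version of their normalization. They interpret $B$ as favors and the excess variance $\Delta=\mathbb V(w)-\mathbb V(v)$ as information. In a voting jury,

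$$\Delta=\mathbb V(\varepsilon)+\Delta_0,\qquad \Delta_0=\mathbb V(T_{\mathbf b})-\mathbb V(T_{\mathbf 0}). \tag{1}$$

The term $\Delta_0$ is due to favors alone. It vanishes when all jurors grant the same favor.

Say that $G_{\mathbf b}$ is *flatter* than $G_{\mathbf 0}$ if

$$G_{\mathbf b}'\big(G_{\mathbf b}^{-1}(p)\big)\le G_{\mathbf 0}'\big(G_{\mathbf 0}^{-1}(p)\big)\qquad\text{for all }p\in(0,1). \tag{2}$$

This is the dispersive order: any two quantiles of $T_{\mathbf b}$ are at least as far apart as those of $T_{\mathbf 0}$. Write $h=f/(1-F)$ for the hazard rate and $\tilde h=f/F$ for the reversed hazard rate.

**Theorem 1.** *Let $f$ be positive and continuously differentiable on $\mathbb R$, and fix $n\ge2$. The following are equivalent.*

*(i) For every quota $k$ and every $\mathbf b\in\mathbb R^n$, $G_{\mathbf b}$ is flatter than $G_{\mathbf 0}$.*

*(ii) Both $h$ and $\tilde h$ are log-concave.*

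*Under (ii), if $1<k<n$ and the favors are not all equal, then (2) is strict at every $p$. The same holds for $k\in\{1,n\}$ if both rates are strictly log-concave.*

*Proof.* Put $a=(\log h)'$, $\tilde a=(\log\tilde h)'$ and $r=h+\tilde h$. Condition (ii) says that $a$ and $\tilde a$ are nonincreasing. Since $h/\tilde h=F/(1-F)$,

$$r=\Big(\log\frac F{1-F}\Big)'=a-\tilde a. \tag{3}$$

For $\mathbf t\in\mathbb R^n$, let $\Pi(\mathbf t)$ be the probability of at least $k$ approvals when jurors approve independently with probabilities $F(t_j)$. Let $\mathcal D=\sum_j\partial/\partial t_j$. Then $G_{\mathbf b}(t)=\Pi(t\mathbf 1+\mathbf b)$ and $G'_{\mathbf b}(t)=\mathcal D\Pi(t\mathbf 1+\mathbf b)$. All partial derivatives of $\Pi$ are positive, and each level set meets the diagonal exactly once. So (2) holds for all $\mathbf b$ if and only if, on each level set of $\Pi$, the function $\mathcal D\Pi$ is largest on the diagonal.

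*Step 1: extreme quotas.* Let $k=1$, $H=-\log(1-F)$ and $\chi=h\circ H^{-1}$. Then

$$1-\Pi=\exp\Big(-\sum_jH(t_j)\Big),\qquad \mathcal D\Pi=(1-\Pi)\sum_j\chi(H(t_j)).$$

The required property is Jensen's inequality for $\chi$ with $n$ equal weights. As $\chi$ is continuous, this is equivalent to its concavity. Since $\chi'(H(t))=a(t)$, it is equivalent to log-concavity of $h$. Strict log-concavity gives strict inequality off the diagonal. For $k=n$, the same argument with $\log F$ in place of $H$ gives log-concavity of $\tilde h$. Thus (i) implies (ii), and (ii) settles both extreme quotas.

*Step 2: a move along the level set.* Assume (ii) and $1<k<n$. Take $\mathbf t$ off the diagonal, labeled so that $t_1$ is a smallest coordinate and $t_2$ a largest. I will show that $\mathcal D\Pi$ strictly increases when $t_1$ rises and $t_2$ falls along the level set.

This is enough. Intersect the level set with any cube $[-L,L]^n$ that meets it. On this compact set $\mathcal D\Pi$ has a maximum. A small move stays in the cube, so no point off the diagonal is a maximizer.

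Write $F_j=F(t_j)$, $h_j=h(t_j)$, and so on. Set $X=F_1F_2$ and $Y=(1-F_1)(1-F_2)$. Let $\alpha$, $\beta$ and $\gamma$ be the probabilities that jurors $3,\dots,n$ give exactly $k-1$, exactly $k-2$, and at least $k-1$ approvals. Both $\alpha$ and $\beta$ are positive. Then $\Pi=\gamma-\alpha Y+\beta X$, so

$$\mathcal D\Pi=\mathcal D\gamma+\alpha Y\,(h_1+h_2-\mathcal D\log\alpha)+\beta X\,(\tilde h_1+\tilde h_2+\mathcal D\log\beta). \tag{4}$$

Hold $t_3,\dots,t_n$ fixed and move along the level set with velocities $\dot t_1>0>\dot t_2$. Then $\beta\dot X=\alpha\dot Y$. Also

$$(1-F_1)\dot X+F_1\dot Y=(F_2-F_1)f(t_1)\,\dot t_1>0 .$$

Hence $\dot X$ and $\dot Y$ are positive, and the speed can be chosen so that $\beta\dot X=\alpha\dot Y=1$. Define the positive numbers $\rho=\alpha Yh_1\dot t_1$ and $\tilde\rho=-\beta X\tilde h_2\dot t_2$. The normalization reads

$$\alpha Yh_2\dot t_2=-(1+\rho),\qquad \beta X\tilde h_1\dot t_1=1+\tilde\rho .$$

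Let $\bar r=\mathcal D\log(\alpha/\beta)$. The derivative of (4) along the move is

$$r_1+r_2-\bar r+\big[\rho a_1-(1+\rho)a_2\big]+\big[(1+\tilde\rho)\tilde a_1-\tilde\rho\,\tilde a_2\big].$$

By (3), this equals

$$(a_1-\tilde a_2-\bar r)+\rho\,(a_1-a_2)+\tilde\rho\,(\tilde a_1-\tilde a_2). \tag{5}$$

*Step 3: the sign of (5).* Let $e_l$ be the elementary symmetric polynomials in the odds $o_j=F_j/(1-F_j)$, $j\ge3$. Then $\alpha/\beta=e_{k-1}/e_{k-2}$, which is homogeneous of degree one. Its derivative in $o_j$ has the sign of $\hat e_{k-2}^{\,2}-\hat e_{k-1}\hat e_{k-3}$, where hats denote omission of $o_j$ and polynomials with out-of-range indices are zero. This is nonnegative by Newton's inequalities.

The elasticities of $\alpha/\beta$ in the odds are therefore nonnegative and sum to one. By (3), $\bar r$ is a weighted average of $r_3,\dots,r_n$. Since $t_1\le t_j\le t_2$, condition (ii) gives $r_j=a_j-\tilde a_j\le a_1-\tilde a_2$. So the first term of (5) is nonnegative.

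The other two terms are nonnegative by (ii). If both vanished, $a$ and $\tilde a$ would be constant on $[t_1,t_2]$, and so would $r$. But $h=rF$ would then give $a=r(1-F)$, which is not constant. Hence (5) is positive. ∎

Condition (ii) holds for the distributions commonly used in discrete choice. For the logistic, $h=F$ and $\tilde h=1-F$ are strictly log-concave. For the normal, $1/h(t)=\int_0^\infty e^{-ty-y^2/2}dy$ is a mixture of log-convex functions, hence log-convex, and $\tilde h(t)=h(-t)$. The same argument applies to the logarithm of a gamma variable with shape $\nu\ge1$, for which

$$\frac1{h(t)}=e^{-t}\int_0^\infty(1+ye^{-t})^{\nu-1}e^{-y}dy,\qquad \frac1{\tilde h(t)}=\int_0^\infty e^{-\nu y+e^t(1-e^{-y})}dy .$$

The case $\nu=1$ is the extreme value distribution and gives Yu's theorem. The cases $\nu>1$ extend it to gamma samples.

**Corollary 1.** *Suppose that $f$ satisfies the assumptions of Theorem 1 and condition (ii), that $1<k<n$, and that favors are not all equal. Suppose that connections convey no information, so $\varepsilon=0$. Then $w$ is a mean-preserving spread of $v$, and $\Delta>0$. If $\eta$ is constant or has a log-concave density, then $\Lambda_1$ is also flatter than $\Lambda_0$.*

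*Proof.* By Theorem 1, $G_{\mathbf b}^{-1}-G_{\mathbf 0}^{-1}$ is strictly increasing. So $T_{\mathbf b}$ has the law of $T_{\mathbf 0}+g(T_{\mathbf 0})$ with $g$ strictly increasing, which gives $\Delta_0>0$. The centered quantile functions cross once, so the centered $T_{\mathbf b}$ is a mean-preserving spread of the centered $T_{\mathbf 0}$. This relation survives a change of sign and the addition of the independent variable $\eta$. Finally, the dispersive order is preserved by adding an independent variable with a log-concave density (Shaked and Shanthikumar 2007, Section 3.B). ∎

A mean-preserving spread is precisely the signature of information in BH's Theorem 1. When $\Lambda_1$ is flatter than $\Lambda_0$ and the medians are aligned, the measured information effect is nonnegative for candidates with low chances and nonpositive for those with high chances. Favors alone can thus generate the sign pattern that BH report for junior candidates.

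## 3. Logistic model

Under BH's strongest assumption, information adds an *independent* term to $v$. This is more restrictive than a mean-preserving spread, so one might hope to detect voting by testing it. With logistic standards no such test can succeed.

**Theorem 2.** *Let $f$ be positive and continuously differentiable on $\mathbb R$, and fix $n\ge2$. The following are equivalent.*

*(i) For every quota and every $\mathbf b$, there is a variable $S$ with values in $[\min_j b_j,\max_j b_j]$, independent of $T_{\mathbf 0}$, such that $T_{\mathbf b}$ has the law of $T_{\mathbf 0}-S$.*

*(ii) $F$ is logistic, with any location and scale.*

*In that case $S$ has a log-concave density unless all favors are equal.*

*Proof. (ii) implies (i).* By an affine change of units, take $F(t)=e^t/(1+e^t)$. Let $\zeta$ be purely imaginary, and let $\lambda_2,\dots,\lambda_n$ be the nonzero integers from $k-n$ to $k-1$. Since $F(T_{\mathbf 0})$ is Beta$(k,n-k+1)$,

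$$\mathbb Ee^{-\zeta T_{\mathbf 0}}=\frac{\Gamma(k-\zeta)\Gamma(n-k+1+\zeta)}{\Gamma(k)\Gamma(n-k+1)}=\Gamma(1-\zeta)\Gamma(1+\zeta)\prod_{l=2}^n\Big(1-\frac\zeta{\lambda_l}\Big). \tag{6}$$

Suppose first that $b_1<\dots<b_n$. Put $z_j=e^{b_j}$ and $y=e^t$. Then

$$G_{\mathbf b}(t)=\frac{\sum_{l\ge k}e_l(z_1,\dots,z_n)\,y^l}{\prod_j(1+z_jy)}=\sum_jd_j\,\frac{z_jy}{1+z_jy}$$

for some real numbers $d_j$. Indeed, this rational function of $y$ has simple poles, is bounded at infinity and vanishes at zero. Each fraction on the right is a shifted logistic distribution function, so

$$\mathbb Ee^{-\zeta T_{\mathbf b}}=\Gamma(1-\zeta)\Gamma(1+\zeta)\sum_jd_je^{\zeta b_j}. \tag{7}$$

Now $G_{\mathbf b}=O(y^k)$ as $y\to0$, and $G_{\mathbf b}=1+O(y^{k-n-1})$ as $y\to\infty$. Expanding at both ends gives

$$\sum_jd_j=1,\qquad \sum_jd_je^{\lambda_lb_j}=0\quad(l=2,\dots,n).$$

Set $\lambda_1=\zeta$ and $M(\zeta)=\det(e^{\lambda_lb_j})_{j,l\le n}$. Up to nonzero factors, $M(0)$ is a Vandermonde determinant, so it is nonzero. Cramer's rule gives

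$$\sum_jd_je^{\zeta b_j}=M(\zeta)/M(0). \tag{8}$$

Next consider triangular arrays $(s^l_j)_{1\le j\le l\le n}$ whose row $n$ is $\mathbf b$ and whose rows interlace: $s^{l+1}_j\le s^l_j\le s^{l+1}_{j+1}$. Their free entries form a convex polytope $K$ with nonempty interior. Let $\sigma_l$ be the sum of row $l$, with $\sigma_0=0$. Then

$$M(\zeta)=\prod_{l<m}(\lambda_m-\lambda_l)\int_K\exp\Big(\sum_{l=1}^n\lambda_l(\sigma_l-\sigma_{l-1})\Big)\,ds. \tag{9}$$

This is the classical Gelfand–Tsetlin form of the Harish-Chandra integral (see Baryshnikov 2001 for the underlying measure). To verify it, factor $e^{\lambda_nb_j}$ out of row $j$ of the matrix, subtract from each row but the last the following row, and expand along the last column. The remaining entries are

$$(\lambda_n-\lambda_l)\int_{b_j}^{b_{j+1}}e^{(\lambda_l-\lambda_n)s}\,ds,\qquad j,l<n.$$

Multilinearity and induction on $n$ give (9).

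Draw an array from $K$ with density proportional to the integrand of (9) at $\zeta=0$, and let $S=\sigma_1$ be its apex. Then

$$M(\zeta)/M(0)=\mathbb Ee^{\zeta S}\prod_{l=2}^n(1-\zeta/\lambda_l).$$

With (6), (7) and (8), this gives $\mathbb Ee^{-\zeta T_{\mathbf b}}=\mathbb Ee^{-\zeta T_{\mathbf 0}}\,\mathbb Ee^{\zeta S}$, as required. Interlacing puts $S$ in $[b_1,b_n]$. The array has a log-linear density on a convex set, and marginals of log-concave functions are log-concave (Prékopa 1973). So $S$ has a log-concave density.

If some favors coincide, approximate them by distinct ones and take a weakly convergent subsequence of the laws of $S$. The factorization and the support condition pass to the limit. A weak limit of log-concave laws on the line is a point mass or has a log-concave density (see Saumard and Wellner 2014). A point mass would give equality in (2), which Theorem 1 excludes unless all favors are equal.

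*(i) implies (ii).* Let $q=\binom{n-1}{k-1}F^{k-1}(1-F)^{n-k}$ be the probability that a given juror is pivotal when the others grant no favor. Then $G_{\mathbf 0}'=nfq$. For $\mathbf b=(\tau,0,\dots,0)$,

$$G_{\mathbf b}(t)-G_{\mathbf 0}(t)=\big(F(t+\tau)-F(t)\big)\,q(t). \tag{10}$$

For $\tau>0$, condition (i) also gives $G_{\mathbf b}(t)=\mathbb EG_{\mathbf 0}(t+S)$ with $0\le S\le\tau$. Expand both expressions to second order as $\tau\downarrow0$. At each fixed $t$,

$$\frac{f'}f=\frac{2(n\mathbb ES-\tau)}{\tau^2}+\frac{n\mathbb ES^2}{\tau^2}\,\frac{G_{\mathbf 0}''}{G_{\mathbf 0}'}+o(1).$$

The two coefficients do not depend on $t$. The second is bounded, so it converges along a subsequence to some $\kappa$, and then the first converges too.

The ratio $G_{\mathbf 0}''/G_{\mathbf 0}'$ equals $f'/f-(n-1)h$ for $k=1$, and $f'/f+(n-1)\tilde h$ for $k=n$. None of $f'/f$, $h$ and $\tilde h$ can be constant on $\mathbb R$, so $\kappa\notin\{0,1\}$ in both cases. Let $J=f\circ F^{-1}$, so that $J'\circ F=f'/f$. The two quotas give

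$$J'(p)=A_1-C_1\frac{J(p)}{1-p}=A_2+C_2\frac{J(p)}p \tag{11}$$

for constants $A_1,A_2$ and nonzero constants $C_1,C_2$. Thus $J$ is the rational function

$$J(p)=\frac{(A_1-A_2)\,p(1-p)}{C_1p+C_2(1-p)},$$

and (11) is an identity between rational functions. If $C_1\ne C_2$, then $J$ has a simple pole at a point other than $0$ and $1$. There $J'$ has a double pole, contradicting (11). So $f$ is proportional to $F(1-F)$, and $F$ is logistic. ∎

With logistic standards, the voting jury therefore has exactly the promotion probabilities of a single decision maker with the same $\varphi$ and $\Lambda_0$. That decision maker grants the bonus $B=\mathbb ES$ and receives an independent revision $\varepsilon+S-\mathbb ES$. In particular, $\Delta_0=\mathbb V(S)$.

The problem can arise even when BH's logistic specification of $\Lambda_0$ is correct. Take standard logistic standards and $\eta=\sum_{l\ge2}E_l/\lambda_l$, with independent unit exponentials $E_l$. Then (6) shows that $v$ is exactly standard logistic.

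The spurious information can also grow with the number of ties, as true information would. Suppose that $m<k$ jurors always approve. Replacing $(n,k)$ by $(n-m,k-m)$ in (6) shows that $S$ is a sum of independent exponentials with means $1/(k-1),\dots,1/(k-m)$. Under majority rule with seven jurors, one such juror raises the variance of the threshold by about 20%, and two raise it by about 64%.

## 4. Bounds on information effects

Nonnegative favors cannot spread the threshold without also lowering it. This limits how much of the excess variance they can explain.

**Theorem 3.** *(a) Suppose that standards are logistic and all favors are nonnegative. Then, for every $n$ and $k$,*

$$\Delta-B^2\le\mathbb V(\varepsilon)\le\Delta .$$

*Both bounds are best possible for every $n$ and every $k\ge2$.*

*(b) Suppose that $f$ is any log-concave density and that $\mathbf b=(\tau,0,\dots,0)$ with $\tau\ge0$. Then, for every $k$,*

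$$\Delta-(2n-1)B^2\le\mathbb V(\varepsilon)\le\Delta+B^2 .$$

*The constant $2n-1$ is best possible for $k=n$. The constant $1$ in the upper bound is best possible for every $k<n$.*

*Proof.* Both parts use a standard inequality. If $g$ is log-concave on $[0,\infty)$, then $g(0)g(y+y')\le g(y)g(y')$. Integrating over $y,y'\ge0$ with $y+y'\le L$ gives, for any $L\le\infty$,

$$g(0)\int_0^Ly\,g(y)\,dy\le\Big(\int_0^Lg(y)\,dy\Big)^2. \tag{12}$$

(a) By Theorem 2, $S$ is nonnegative and $g(y)=\mathbb P(S\ge y)$ is log-concave, with $g(0)=1$. So (12) gives $\mathbb ES^2\le2(\mathbb ES)^2$. Hence $0\le\Delta_0\le B^2$, and (1) gives the claim.

Equal favors give $\Delta_0=0$. If $k\ge2$ and one juror's favor tends to infinity while the others are zero, the threshold converges in mean square to the $(k-1)$-th smallest of the other standards. The limiting $S$ is exponential, as computed in Section 3. Hence $\Delta_0/B^2\to1$.

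(b) Since $f$ is log-concave, so are $F$, $1-F$ and $q$. Define

$$\omega(y)=\int f(t+y)q(t)\,dt,\qquad \mu(y)=\frac1{\omega(y)}\int t\,f(t+y)q(t)\,dt,$$

the latter where $\omega(y)>0$. Then $\omega(0)=1/n$ and $\mu(0)=\mathbb ET_{\mathbf 0}$. By Prékopa's theorem, $\omega$ is log-concave.

Equation (10) says that $G_{\mathbf b}(t)-G_{\mathbf 0}(t)=\int_0^\tau f(t+y)q(t)\,dy$. Integrate this in $t$, first against $1$ and then against $2(\mu(0)-t)$. The result is

$$B=\int_0^\tau\omega(y)\,dy,\qquad \Delta_0+B^2=2\int_0^\tau\big(\mu(0)-\mu(y)\big)\,\omega(y)\,dy. \tag{13}$$

For $t<t'$ and $y\ge0$, log-concavity gives $f(t+y)f(t')\ge f(t)f(t'+y)$. Multiplying by $(t'-t)q(t)q(t')$ and integrating over $t<t'$ yields $\mu(y)\le\mu(0)$.

Similarly, $q(t)q(t'-y)\ge q(t-y)q(t')$. Multiplying by $(t'-t)f(t)f(t')$ and integrating yields $\mu(y)+y\ge\mu(0)$, because $\mu(y)+y$ is the mean of the density proportional to $f(t)q(t-y)$.

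So $0\le\mu(0)-\mu(y)\le y$. By (12) and (13),

$$0\le\Delta_0+B^2\le2\int_0^\tau y\,\omega(y)\,dy\le2nB^2 .$$

Together with (1), this proves the bounds.

For sharpness, take $f(t)=e^t$ on $t<0$. If $k=n$, then $-T_{\mathbf 0}$ is exponential with rate $n$. As $\tau\to\infty$, $-T_{\mathbf b}$ converges in mean square to an exponential with rate $n-1$. In the limit,

$$B=\frac1{n(n-1)},\qquad \Delta_0=\frac1{(n-1)^2}-\frac1{n^2}=(2n-1)B^2 .$$

If $k<n$, then $\mu(y)=\mathbb E(T_{\mathbf 0}\mid T_{\mathbf 0}<-y)$ and $\mathbb P(T_{\mathbf 0}\ge-y)=O(y^2)$. So $\mu(0)-\mu(y)=O(y^2)$. As $\tau\to0$, (13) gives $B\sim\tau/n$ and $\Delta_0+B^2=O(\tau^3)$. Hence $\Delta_0/B^2\to-1$. ∎

The last example shows that log-concavity of $f$ alone does not determine the sign of $\Delta_0$. A favor can then reduce the variance and hide information that is really present.

The ambiguity can be removed if the number of approvals is recorded, even anonymously.

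**Proposition 1.** *Suppose that $\Lambda_0$ is known and strictly increasing, that $\varphi$ has full support, and that vote counts are observed. Suppose that a known number $m\ge1$ of jurors grant the same favor $\tau$ and the others grant none. Then $\tau$ and $\mathbb V(\varepsilon)$ are identified, with no shape restriction on $F$.*

*Proof.* The grade $\varphi$ is identified from $\mathbb P_0$. As a function of $\varphi$, the expected share of approvals for unconnected candidates is the distribution function of $\xi_1-\eta$. For connected candidates it is that of $\xi_1-\eta-\varepsilon-\tau I$, where $I$ is an independent Bernoulli variable with mean $m/n$. The means of these two identified laws differ by $\tau m/n$. Their variances differ by $\mathbb V(\varepsilon)+\tau^2m(n-m)/n^2$. ∎

## 5. Empirical application

BH estimate the effect of one strong tie using the Spanish data of Zinovyeva and Bagues (2015) and the Italian data of Bagues, Sylos-Labini and Zinovyeva (2017). In their parametric model with numbers and types of connections, such a tie adds a bonus $B$ and multiplies the scale of the logistic error by $e^\delta$. The implied excess variance is $\Delta=(e^{2\delta}-1)\pi^2/3$. Table 1 applies Theorem 3 to candidates for Associate Professor (AP) and Full Professor (FP).

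**Table 1. Lower bounds on the true information $\mathbb V(\varepsilon)$ from one strong tie**

| Sample | $n$ | $B$ | $\delta$ | $\Delta$ | Logistic standards | Log-concave standards |
|---|---|---|---|---|---|---|
| Spain, AP | 7 | 0.309 | 0.180 | 1.43 | 1.33 | 0.18 |
| Spain, FP | 7 | 0.487 | 0.064 | 0.45 | 0.21 | 0 |
| Italy, AP | 5 | 0.235 | 0.122 | 0.91 | 0.85 | 0.41 |
| Italy, FP | 5 | 0.231 | 0.030 | 0.20 | 0.15 | 0 |

*Notes:* $B$ and $\delta$ are BH's point estimates. The last two columns are $\Delta-B^2$ and $\max\{0,\Delta-(2n-1)B^2\}$. The last column assumes that only the connected juror grants a favor. The FP estimates of $\delta$ are not statistically significant.

For AP candidates, favors explain at most 7% of the excess variance if standards are logistic. With arbitrary log-concave standards, the bound rises to about 87% in Spain and 55% in Italy. At the point estimates, BH's finding of information effects for junior candidates therefore survives voting.

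These calculations are not a statistical test, and the last column is fragile. Lowering $\delta$ by one standard error takes the AP bound to zero in Spain and to 0.03 in Italy.

## 6. Discussion and Conclusion

When a jury votes, unequal favors change the dispersion of its threshold as well as its level. For normal, logistic and extreme value standards, the change goes in the direction that is read as information. For logistic standards the imitation is exact. In the cases covered by Theorem 3, the measured bonus limits the error.

**Heterogeneous favors.** Suppose that $\mathbf b$ is bounded and varies across candidates, independently of everything else. Conditioning on $\mathbf b$ and applying Jensen's inequality preserves the mean-preserving spread in Corollary 1. The factorization in Theorem 2 also survives, with $S$ a mixture. The bounds of Theorem 3 require a fixed vector of favors.

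**Limits of the results.** The necessity parts of Theorems 1 and 2 use the quotas $1$ and $n$. They do not characterize the distributions that work for majority rule alone. I have not found the best constant in the lower bound of Theorem 3(b) for $k<n$, nor extended that bound to several favoring jurors. The model also assumes that information is shared before the vote. If jurors kept it private, strategic voting would have to be modeled.

**Policy implications.** BH propose their method as a diagnostic for favoritism. Applied to a voting body, excess variance should be compared with the squared bonus before it is credited to expertise. Publishing anonymous vote counts would help further, since under Proposition 1 they separate the two channels without disclosing individual ballots.
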